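# Balanced Allocations in Batches of Unknown Size: The Power of a Third Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ unit-weight balls are placed into $n$ bins in batches of size $b$, and that each ball only sees the loads from the start of its batch. For $n\log n\le b\le n^3$, Los and Sauerwald showed that Two-Choice has a gap of $\Theta(b/n)$ between the maximum and the average load. They later obtained the optimal order $\sqrt{(b/n)\log n}$ with a process whose parameter is tuned to $b$.

We ask whether this tuning is necessary. Call a process *oblivious* if each ball chooses among its uniformly sampled bins using only $n$ and the differences between their loads. We determine how many samples such a process needs in order to be optimal.

1. Three samples suffice. A single oblivious process has gap $\mathcal O(\sqrt{(b/n)\log n}+\log n)$ with high probability, for every $n\le b\le n^3/\log^4 n$ and every $m$. This is optimal whenever $b\ge n\log n$. The process also recovers from any initial load vector.
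2. Two samples do not suffice. For every oblivious two-sample process there is a $b\in[n\log n,\,n\log^2 n]$ for which the gap reaches $\Omega(\sqrt{b/n}\cdot\log^{2/3}n)$ with high probability.

## 1 Introduction

**Motivation.** In the Two-Choice process, each ball inspects two random bins and joins the lighter one. With current load information, the gap is $\log_2\log n+\mathcal O(1)$ with high probability (w.h.p.), however many balls are thrown [ABKU99, BCSV06]. Part of the appeal of this rule is that it has nothing to tune and nothing to remember.

With outdated information, the same rule overreacts. A bin that looked light keeps attracting balls long after it has become heavy [M00, D00]. The known remedy is to react less. The $(1+\beta)$-process, for instance, uses Two-Choice with probability $\beta$ and a random bin otherwise. If loads are refreshed every $b$ balls, the overreaction then has size about $\beta b/n$, while the weaker correction permits a gap of about $(\log n)/\beta$. Balancing these terms requires knowing $b$. However, $b$ is the total traffic of all dispatchers between two updates, which no single dispatcher observes.

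This leads to our question: *is there one memoryless rule that performs, for every batch size, as well as the best rule designed for that batch size?*

**Related Work.** The batched model is due to Berenbrink, Czumaj, Englert, Friedetzky and Nagel [BCEFN12], who bounded the gap of Two-Choice by $\mathcal O(\log n)$ for $b=n$. Our starting point is the work of Los and Sauerwald [LS22a]. For $n\le b\le n^3$, they proved a bound of $\mathcal O(b/n+\log n)$ for a broad class of processes, and showed that it is tight for Two-Choice when $b\ge n\log n$. In their experiments the ranking of the processes reverses as $b$ grows, so that none of the processes tested is best for all $b$. They also asked about batch sizes that change over time.

The same authors then determined the gap of Two-Choice for a range of smaller batch sizes [LS22b]. The closest result to ours is [LS23]. It shows that the $(1+\beta)$-process with $\beta=\Theta(\sqrt{(n/b)\log n})$ has gap $\mathcal O(\sqrt{(b/n)\log n})$ for $2n\log n\le b\le n^3$. It also gives a matching lower bound for all processes that keep their probability vector fixed during each batch. The upper bounds in [LS22a, LS23] allow weighted balls, which ours does not.

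Other approaches to adaptation use information beyond the loads. The strategies of Dahlin [D00] use the age of the load reports. Learned thresholds for unknown traffic [GBL20] and online learning with unknown batch sizes [QW26] rely on a decision maker that keeps state.

| Process | Samples | Uses $b$ | Batch size | Gap | Reference |
|---|---|---|---|---|---|
| Two-Choice | 2 | no | $[n,\,n\log n]$ | $\Theta\big(\frac{\log n}{\log((4n/b)\log n)}\big)$ | [LS22b] |
| Two-Choice | 2 | no | $[n\log n,\,n^3]$ | $\Theta(b/n)$ | [LS22a] |
| tuned $(1+\beta)$ | 2 | yes | $[2n\log n,\,n^3]$ | $\mathcal O(\sqrt{(b/n)\log n})$ | [LS23] |
| any | any | yes | $\ge n\log n$ | $\Omega(\sqrt{(b/n)\log n})$ | [LS23] |
| **Calibrate** | 3 | no | $[n,\,n^3/\log^4n]$ | $\mathcal O(\sqrt{(b/n)\log n}+\log n)$ | Theorem 1.1 |
| **any oblivious** | 2 | no | some $b\in[n\log n,\,n\log^2n]$ | $\Omega(\sqrt{b/n}\,\log^{2/3}n)$ | Theorem 1.2 |

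*Table 1: Earlier bounds and, in bold, the new ones. Upper bounds hold for all $m$, and lower bounds for suitable $m$.*

**Our Results.** A process is *oblivious* if the decision of a ball depends only on $n$ and on the differences between the loads it samples. Besides the gap, we consider the discrepancy $\operatorname{Disc}$, the largest absolute deviation of a load from the average. Section 2.2 defines an oblivious three-sample process, which we call Calibrate.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Run Calibrate from empty bins, with unit-weight balls and any batch size $n\le b\le n^3/\log^4n$. Then for every $m\ge0$,*
$$\Pr\Big[\operatorname{Disc}(m)\le C\Big(\sqrt{\tfrac bn\log n}+\log n\Big)\Big]\ge1-n^{-2}.$$
*From an arbitrary integer load vector, the same holds for every $m\ge b\cdot n^{10}(1+\operatorname{Disc}(0))^2$.*

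The second statement shows that the process retunes itself after a change of the batch size. The batch sizes may also fluctuate by a factor of two (Remark 5.4). For $b<n\log n$, the bound exceeds the gap of Two-Choice by at most a factor $\mathcal O(\log\log n)$. We make no attempt to optimize constants.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Consider any oblivious two-sample process, started from empty bins with unit-weight balls. Let $T\in[\log n,\log^{10}n]$ be an integer and $W:=\lceil\sqrt T\log^{1/3}n\rceil$. Then for at least one $b\in\{nT,nW^2\}$, with probability $1-n^{-\omega(1)}$,*
$$\max_{k\le\log n}\operatorname{Disc}(kb)\ge c\sqrt{b/n}\cdot\log^{2/3}n .$$
*For $T=\lceil\log n\rceil$, the same holds with $\operatorname{Gap}$ in place of $\operatorname{Disc}$.*

Thus two samples are enough for the optimal gap when $b$ is known, while an oblivious process needs exactly three.

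The third bin sampled by Calibrate never receives the ball. It is used to probe how widely the loads are spread, which in turn reflects $b/n$. The rule has two parts. The first performs a Two-Choice step only when the second and third loads nearly tie. Near-ties become rarer as the loads spread out, and this feedback holds most bins within $\mathcal O(\sqrt{b/n}+\sqrt{\log n})$ of the average.

The optimal gap requires a pull on outliers that is stronger by a factor $\sqrt{\log n}$. The second part provides it through a bias that takes both signs, so the ball sometimes favors the heavier bin on purpose. For a typical bin the signs largely cancel. For an outlier they combine into a sum of squares.

**Organization.** Section 2 defines the model and the process. Section 3 estimates the drift of a single bin, and Section 4 analyzes our potential function. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6. Section 7 lists open problems, and Appendix A collects standard tools.

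## 2 Notation

### 2.1 Batched Model and Oblivious Processes

Let $x^t\in\mathbb Z^n$ be the load vector after $t$ balls, and let $y_i^t:=x_i^t-\frac1n\sum_jx_j^t$. We set
$$\operatorname{Gap}(t):=\max_iy_i^t,\qquad \operatorname{Disc}(t):=\max_i|y_i^t|.$$
The vector $y^{kb}$ is called *state* $k$, and we write $T:=b/n$.

In an *oblivious $d$-sample process*, each ball samples $d$ bins independently and uniformly, and reads the loads they had when the batch began. It joins one of these bins, with probabilities that depend only on $n$ and on the differences of the $d$ loads. Given the current state, the balls of a batch are therefore independent and share a probability vector $(p_i)_{i\in[n]}$.

Logarithms are natural, and $n$ is sufficiently large. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $X\lesssim Y$ means $X\le CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $b$ and in the current state. We write $I(z,\rho):=[z-\rho,z+\rho]$ and $x\wedge y:=\min(x,y)$.

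### 2.2 The Calibrate Process

Let $\lambda:=\lceil\sqrt{\log n}\rceil$, and define
$$\sigma(t):=2\cdot\mathbf 1_{(-1,1]}(t)-\mathbf 1_{(-2,2]}(t),\qquad \varphi_w(t):=t\cdot\mathbf 1\{4w\le|t|\le\lambda w\}.$$
For constants $K\ge1$ and $0<\varepsilon\le1/64$, the *bias* of a triple of loads is
$$
\begin{aligned}
H(x_1,x_2,x_3):={}&\frac K\lambda\,\operatorname{sgn}(x_1-x_2)\,\mathbf 1\{|x_2-x_3|\le\lambda\}\\
&+\varepsilon\sum_{w\in\{\lambda,2\lambda,4\lambda,\dots\}}\frac1{w^3}\int_{\mathbb R}\varphi_w(x_1-z)\,\sigma\Big(\frac{x_2-z}w\Big)\sigma\Big(\frac{x_3-z}w\Big)\,dz .
\end{aligned}
$$

> **Calibrate Process.**
> *Iteration:* Sample three bins $i_1,i_2,i_3$ and evaluate $H$ on their reported loads. Put the ball into $i_1$ with probability $\frac12-H$ and into $i_2$ with probability $\frac12+H$.

The function $H$ depends only on $n$ and on load differences. Only the $\mathcal O(\log\log n)$ values of $w$ with $2w\le|x_1-x_2|\le(\lambda+2)w$ contribute. The term for $w$ has absolute value at most $4\lambda/w$, so $|H|\le K/\lambda+8\varepsilon\le1/4$. In particular,
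$$|np_i-1|\le1/2\qquad\text{for all }i.\tag{2.1}$$

Both $K$ and $\varepsilon$ are absolute constants. We fix $K$ in Lemma 4.4, and until then we mark any dependence on $K$ by a subscript. We fix $\varepsilon$ in Section 5.3, and **no constant before that point depends on $\varepsilon$**.

### 2.3 Rescaled Loads

From here to the end of Section 5, we consider Calibrate with $n\le b\le n^3/\log^4n$. Let $s$ be the smallest element of $\{\lambda,2\lambda,4\lambda,\dots\}$ with $s^2\ge T$, and put
$$u_i:=y_i/s,\qquad \theta:=T/s^2\in[\lambda^{-2},1],\qquad \ell:=\lambda/s .$$
Our goal is to show that $\max_i|u_i|\lesssim\lambda$. In these units, $w$ ranges over the *scales* $\ell,2\ell,4\ell,\dots$, all of which are powers of two.

Let $\mu$ be the empirical distribution of $u_1,\dots,u_n$. Angle brackets denote averages over independent $U,V\sim\mu$, so $\langle U\rangle=0$. Define
$$M_j:=\langle|U|^j\rangle,\qquad M:=1+M_1,\qquad h(z):=\frac{\mu(I(z,\ell))}\ell,\qquad d_w(z):=\frac1w\Big\langle\sigma\Big(\frac{V-z}w\Big)\Big\rangle .$$
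These definitions give
$$|d_w(z)|\le\frac{\mu(I(z,2w))}w,\qquad\int|d_w|\le4,\qquad\int|z|\,|d_w(z)|\,dz\le4(M_1+2w).\tag{2.2}$$

A bin can receive a ball as the first or as the second sample. Averaging $H$ over the other two samples gives $s(np_i-1)=f(u_i)$, where
$$f:=Kf_0+\varepsilon f_1,\qquad f_1:=\sum_w(a_w+r_w),$$
and
$$
\begin{aligned}
f_0(x)&:=-\big\langle\operatorname{sgn}(x-V)\,(h(x)+h(V))\big\rangle,\\
a_w(x)&:=-\frac1w\int\varphi_w(x-z)\,d_w(z)^2\,dz,\\
r_w(x)&:=\frac1{w^2}\int\langle\varphi_w(U-z)\rangle\,\sigma\Big(\frac{x-z}w\Big)\,d_w(z)\,dz .
\end{aligned}
$$
The *attraction* $a_w$ pulls $x$ towards the points where $d_w^2$ is large. The *reaction* $r_w$ is the corresponding effect on the second sample, and it has no fixed sign.

Primes denote values after one more batch. If bin $i$ receives $N_i$ balls, then
$$u_i'=\bar u_i+\xi_i,\qquad\bar u_i:=u_i+\theta f(u_i),\qquad\xi_i:=(N_i-bp_i)/s .$$
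In the *Poisson model* we use the same formulas with independent $N_i\sim\operatorname{Pois}(bp_i)$, and we write $\bar{\mathbf E}$ for the expectation. By (2.1),
$$\bar{\mathbf E}\,\xi_i^2\le2\theta,\qquad\bar{\mathbf E}\,\xi_i^4\le9\theta,\qquad\bar{\mathbf E}\,e^{\zeta\xi_i}\le e^{2\theta\zeta^2}\quad\text{for }|\zeta|\le s.\tag{2.3}$$
By Lemma A.1, events that hold w.o.p. in the Poisson model also hold w.o.p. in the process. Moreover, $\mathbf E\le\bar{\mathbf E}$ on sums of convex functions of the individual $u_i'$.

## 3 The Drift of a Single Bin

The randomness of one batch smooths out the load distribution, whatever the previous state was. To express this, define
$$\eta(z):=\frac1\lambda+\big\langle(1+|z-U|)^{-2}\big\rangle\le2 .$$
For a sufficiently large absolute constant $C_0$, we call a state *regular* if it satisfies the following two conditions.

- **Condition $\mathcal R_1$:** $h(z)\le C_0\,\eta(z)$ for all $z\in\mathbb R$.
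- **Condition $\mathcal R_2$:** $|d_w(z)|\le C_0\,w^2\eta(z)$ for all $z\in\mathbb R$ and all scales $\lambda^{-2}\le w<1$.

We also call the state $u=0$ regular. There $f_0(0)=f_1(0)=0$, and Lemmas 3.3, 4.3 and 4.4 hold trivially, so we ignore this state in their proofs.

**Lemma 3.1.** *From any state, the next state is regular w.o.p.*

*Proof.* If $s=\lambda$, then $\ell=1$. In this case $h\le4\eta$ in every state, and $\mathcal R_2$ is void.

Suppose that $s>\lambda$. Then $bp_i\in[s^2/8,2s^2]$ and $s\le2n/\log^2n$. We work in the Poisson model. Fix $z$ and let $G(z):=\frac1n\sum_i(1+|z-\bar u_i|)^{-2}$. The values $u_i'$ lie on a fixed lattice of spacing $1/s$, so Lemma A.2 gives $\bar{\mathbf E}\,h'(z)\lesssim G(z)$.

For a scale $w<1$, the function $\sigma((\cdot-z)/w)$ takes the values $-1,+1,-1$ on consecutive blocks of $ws$, $2ws$ and $ws$ lattice points. Its sum against any affine function is therefore zero. The bound on second differences in Lemma A.2 now yields
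$$|\bar{\mathbf E}\,d_w'(z)|\lesssim w^{-1}(ws)^3s^{-3}G(z)=w^2G(z).$$
Also $\bar{\mathbf E}\,\eta'(z)\gtrsim1/\lambda+G(z)$, since $|\xi_i|\le2$ with probability at least $1/2$.

By Lemma A.3, w.o.p.
$$h'(z)\le2\,\bar{\mathbf E}\,h'(z)+\frac{\log^2n}{n\ell}\le2\,\bar{\mathbf E}\,h'(z)+\frac2\lambda .$$
By the same lemma, w.o.p. $\eta'(z)$ and all $d_w'(z)$ with $\lambda^{-2}\le w<1$ are within $n^{-1/3}$ of their means. This proves both conditions at $z$.

In the actual process, the bins can reach at most $n(b+1)$ positions in one batch. Both conditions are trivial at distance more than $2$ from these positions. The rest of the line splits into $\operatorname{poly}(n)$ fixed pieces of length at most one, on each of which $h'$ and the $d_w'$ are constant and $\eta'$ varies by a factor of at most $4$. A union bound over the pieces completes the proof. ∎

The strength of the attraction at $x$ is measured by
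$$A(x):=\sum_{w\ge\lambda^{-2}}\frac1w\int\mathbf 1\{4w\le|x-z|\le\lambda w\}\,d_w(z)^2\,dz .$$
The next lemma shows that every cluster of bins contributes to it.

**Lemma 3.2.** *In any state, suppose that $\mu(I(z_0,1/2))\ge q>0$, and that $\Delta:=|x-z_0|$ satisfies $\Delta\wedge\lambda\ge128/q$. Then*
$$\sum_{w\ge1}\frac1w\int_{I(z_0,\Delta/2)}\mathbf 1\{4w\le|x-z|\le\lambda w\}\,d_w(z)^2\,dz\ \ge\ \frac{q^3(\Delta\wedge\lambda)^2}{64\,\Delta^2}.$$

*Proof.* Let $w_1$ be the smallest scale that is at least $\max(2,2\Delta/\lambda)$, and let $w_2$ be the smallest scale that is at least $2w_1/q$. Then
$$w_1\le\frac{4\Delta}{\Delta\wedge\lambda},\qquad w_2\le\frac{4w_1}q\le\frac\Delta8 .$$
Take $z\in I(z_0,w_1/2)$. For every scale $w\in[w_1,w_2)$ we have $4w\le\Delta/2\le|x-z|\le2\Delta\le\lambda w$, so the indicator equals one.

Write $\beta_w:=\mu((z-w,z+w])/w$. Then $d_w(z)=2\beta_w-2\beta_{2w}$, and hence
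$$\sum_{w_1\le w<w_2}d_w(z)=2\beta_{w_1}-2\beta_{w_2}\ge\frac{2q}{w_1}-\frac2{w_2}\ge\frac q{w_1}.$$
These scales sum to at most $w_2$, so Cauchy–Schwarz gives
$$\sum_{w_1\le w<w_2}\frac{d_w(z)^2}w\ge\frac{q^2}{w_1^2w_2}\ge\frac{q^3}{4w_1^3}.$$
Integrating over $I(z_0,w_1/2)$ gives $q^3/(4w_1^2)$, which proves the claim. ∎

In any state, the interval $[-2M_1,2M_1]$ carries mass at least $1/2$. It can be divided into at most $4M/\ell$ intervals $J$ of length at most $\ell$. By Cauchy–Schwarz,
$$\langle h(V)\rangle\ge\frac1\ell\sum_J\mu(J)^2\ge\frac1{16M}.\tag{3.1}$$

**Lemma 3.3.** *In a regular state, every $x\in\{u_1,\dots,u_n\}$ satisfies:*

1. *$|f_0(x)|\lesssim1$, and $\operatorname{sgn}(x)f_0(x)\le-1/(32M)$ if $|x|\ge CM^2$;*
2. *$\sum_{w<\lambda^{-2}}(|a_w(x)|+|r_w(x)|)\lesssim1$;*
3. *$A(x)\lesssim1$ and $|f_1(x)+A(x)\,x|\lesssim M$.*

*Proof.* (1) The first bound holds because $h\lesssim1$. For the second, suppose that $x\ge CM^2$; the other sign is symmetric. Then $\mu([x,\infty))\le M/x\le1/2$, so $\langle\operatorname{sgn}(x-V)\rangle\ge0$. By (3.1),
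$$-f_0(x)\ge\langle h(V)\rangle-2\|h\|_\infty\frac Mx\ge\frac1{32M}.$$

(2) By $\mathcal R_1$, we have $\mu(I(z,\rho))\lesssim\rho$ for all $\rho\ge\ell$. Hence $|d_w|\lesssim1$ and $|\langle\varphi_w(U-z)\rangle|\lesssim(\lambda w)^2$. It follows that $|a_w|+|r_w|\lesssim\lambda^2w$, and we sum the geometric series.

(3) For $w\ge\lambda^{-2}$, Condition $\mathcal R_2$ and (2.2) give $\|d_w\|_\infty\lesssim w^2\wedge w^{-1}$. Using (2.2) again,
$$\sum_{w\ge\lambda^{-2}}\frac1w\int d_w^2\lesssim1,\qquad\sum_{w\ge\lambda^{-2}}\frac1w\int|z|\,d_w(z)^2\,dz\lesssim M.\tag{3.2}$$
Therefore $A(x)\lesssim1$ and $\big|\sum_{w\ge\lambda^{-2}}a_w(x)+A(x)x\big|\lesssim M$.

For the reaction, we start from
$$|r_w(x)|\le\frac4w\,\sup_z\big|\langle\varphi_w(U-z)\rangle\,d_w(z)\big| .$$
If $w\ge1$, the supremum is at most $\sup_z(M_1+|z|)\,\mu(I(z,2w))/w\le(2M_1+2w)/w$. If $\lambda^{-2}\le w<1$, then $|\langle\varphi_w(U-z)\rangle|\le\lambda\wedge(M_1+|z|)$. Since $|z|\le|U|+|z-U|$, we also have $(\lambda\wedge(M_1+|z|))\,\eta(z)\le2M$. So in this case $\mathcal R_2$ gives $|r_w(x)|\lesssim wM$. Summing over all scales and using part (2) finishes the proof. ∎

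## 4 Analysis of the Mixed Potential

The hyperbolic cosine potential of [PTW15], which also underlies [LS22a], is
$$\Gamma:=\langle\cosh(\alpha U)\rangle .$$
We cannot use it alone, because the reaction may push the heaviest bins further out when the loads are widely spread. In such states we show that $M_4$ decreases. On the other hand, $M_4$ barely notices a few outliers, which $\Gamma$ does. We therefore combine the two, and define
$$F:=M_4+B\log\Gamma,\qquad\bar F:=\bar{\mathbf E}\,M_4'+B\log\bar{\mathbf E}\,\Gamma'.$$
By Lemma A.1 and Jensen's inequality, $\mathbf E\,F'\le\bar F$.

**Theorem 4.1.** *There are absolute constants $K\ge1$ and $\varepsilon_0,\alpha_0\in(0,1)$ with the following property. For every constant $\alpha\in(0,\alpha_0]$ there are constants $B,F_*\ge1$ such that, for all $\varepsilon\le\varepsilon_0$ and in every regular state,*
$$\bar F\le F+F_*,\qquad\text{and}\qquad\bar F\le F-\frac\theta2(1+M_2)\quad\text{if }F>F_* .$$

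The proof rests on three observations.

1. To first order, each of the two parts of the rule removes a non-negative amount from $M_4$. We call these amounts $D_0$ and $D_1$. The error caused by the signs of $\sigma$ is $\mathcal O(\varepsilon D_0)$.
2. The overreaction within a batch can be charged to the same two quantities.
3. If $M$ is large, then $M_4$ drops by order $\theta M^2$, while $B\log\Gamma$ grows by only $\mathcal O(\theta M)$. If $M$ is bounded, then all outliers move inwards, and so a large $\Gamma$ drops.

Define
$$D_0:=\big\langle|U^3-V^3|\,h(V)\big\rangle,\qquad D_{1,w}:=\frac1w\int\big\langle\varphi_w(U-z)^2(U^2+z^2)\big\rangle\,d_w(z)^2\,dz,\qquad D_1:=\sum_wD_{1,w}.$$
For a function $\psi$, let $\mathcal N(\psi):=\langle U^2\psi(U)^2+\psi(U)^4\rangle$. The functional $\mathcal N$ is convex and satisfies $\mathcal N(\psi_1+\psi_2)\le8(\mathcal N(\psi_1)+\mathcal N(\psi_2))$.

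The inequality $(u+\delta)^4\le u^4+4u^3\delta+8u^2\delta^2+3\delta^4$ and (2.3) show that, in every state,
$$\bar{\mathbf E}\,M_4'\le M_4+\theta\Big(4\langle U^3f(U)\rangle+C\,\mathcal N(f)+C(1+M_2)\Big).\tag{4.1}$$
We will repeatedly use that
$$\varphi_w(U-z)\ne0\quad\Longrightarrow\quad16w^2\le\varphi_w(U-z)^2\le2(U^2+z^2).\tag{4.2}$$

**Lemma 4.2.** *In every state, $\langle U^3f_0(U)\rangle=-D_0$ and $\langle U^3f_1(U)\rangle\le-D_1/4+CD_0$.*

*Proof.* The identity follows by exchanging $U$ and $V$ in the term that contains $h(U)$.

For the inequality, fix a scale $w$, and abbreviate $\varphi:=\varphi_w(U-z)$ and $\mu_z:=\mu(I(z,2w))$. Since $\sigma$ is supported on $[-2,2]$,
$$\Big|\Big\langle V^3\sigma\Big(\frac{V-z}w\Big)\Big\rangle-z^3w\,d_w(z)\Big|\lesssim w(z^2+w^2)\,\mu_z .$$
Together with (4.2), this gives
$$\langle U^3(a_w+r_w)(U)\rangle\le-\frac1w\int\langle(U^3-z^3)\varphi\rangle\,d_w^2\,dz+\frac Cw\int\langle|\varphi|(U^2+z^2)\rangle\,|d_w|\,\mu_z\,dz .$$
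We have $(U^3-z^3)\varphi=\varphi^2(U^2+Uz+z^2)\ge\varphi^2(U^2+z^2)/2$, so the first term is at most $-D_{1,w}/2$. By the AM–GM inequality, the second term is at most $D_{1,w}/4+CR_w$, where
$$R_w:=\frac1w\int\big\langle\mathbf 1\{|U-z|\ge4w\}(U^2+z^2)\big\rangle\,\mu_z^2\,dz .$$

Dividing $I(z,2w)$ into $4w/\ell$ intervals and applying Cauchy–Schwarz gives $\mu_z^2\le4w\,\langle h(V)\mathbf 1\{|V-z|\le2w\}\rangle$. If $|U-z|\ge4w$ and $|V-z|\le2w$, then $|U-V|\ge2w$ and $z^2\lesssim U^2+V^2$. Integrating over $z$, we obtain
$$R_w\lesssim w\,\big\langle\mathbf 1\{|U-V|\ge2w\}(U^2+V^2)\,h(V)\big\rangle .$$
Hence $\sum_wR_w\lesssim\langle|U-V|(U^2+V^2)h(V)\rangle\le2D_0$. ∎

**Lemma 4.3.** *In a regular state, $\mathcal N(f_1)\lesssim D_1+1+M_2$.*

*Proof.* Let $q:=\max\{1/\lambda,\ \max_z\mu(I(z,1/2))\}$. Then $\eta\lesssim q$, so $\mathcal R_1$ gives $\mu(I(z,2w))\lesssim qw$ for every scale $w$. We split $f_1$ into four parts.

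**Part A: all terms with $w<\lambda^{-2}$.** By Lemma 3.3(2), their sum is bounded, so it contributes $\mathcal O(1+M_2)$.

**Part B: attractions with $w\ge\lambda^{-2}$.** By (3.2), the weights $w^{-1}d_w(z)^2\,dz$ have bounded total mass. For $j\in\{2,4\}$, Jensen's inequality therefore gives
$$\Big|\sum_{w\ge\lambda^{-2}}a_w(x)\Big|^j\lesssim\sum_w\frac1w\int|\varphi_w(x-z)|^j\,d_w(z)^2\,dz .$$
By (4.2), this part contributes $\mathcal O(D_1)$.

**Part C: reactions with $w\ge q$.** For $j\in\{2,4\}$, Jensen's inequality gives
$$|r_w(x)|^j\lesssim w^{-j-1}\int_{I(x,2w)}\langle|\varphi_w(U-z)|^j\rangle\,|d_w(z)|^j\,dz .$$
Here $|d_w|\lesssim w$. By (4.2), we also have $x^2\lesssim U^2+z^2$ whenever $\varphi_w(U-z)\ne0$. Thus
$$x^2r_w(x)^2+r_w(x)^4\lesssim w^{-3}\int_{I(x,2w)}\big\langle\varphi_w(U-z)^2(U^2+z^2)\big\rangle\,d_w(z)^2\,dz .$$
Averaging over $x\sim\mu$ yields $\mathcal N(r_w)\lesssim(q/w)D_{1,w}$. The numbers $t_w:=\frac15(q/w)^{1/3}$ sum to at most one over the scales $w\ge q$. By convexity,
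$$\mathcal N\Big(\sum_{w\ge q}r_w\Big)\le\sum_{w\ge q}t_w\,\mathcal N(r_w/t_w)\le\sum_{w\ge q}t_w^{-3}\,\mathcal N(r_w)\lesssim D_1 .$$

**Part D: reactions with $\lambda^{-2}\le w<q$.** Let $r$ be their sum. For $z\in I(x,2w)$ we have $|\varphi_w(U-z)|\le2(|U-x|\wedge\lambda)$. Condition $\mathcal R_2$ gives $|d_w|\lesssim qw^2$, so
$$|r(x)|\lesssim\sum_{w<q}qw\,\langle|U-x|\wedge\lambda\rangle\lesssim q^2\langle|U-x|\wedge\lambda\rangle .$$
If $q=1/\lambda$, then $r$ is bounded and we are done. Otherwise, choose $z_0$ with $\mu(I(z_0,1/2))=q$. Then
$$\mathcal N(r)\lesssim q^4\big\langle(U^2+V^2)(|U-V|\wedge\lambda)^2\big\rangle\lesssim q^4\big\langle(U^2+z_0^2)(|U-z_0|\wedge\lambda)^2\big\rangle .$$
In the second step we used symmetry to assume that $|V-z_0|\le|U-z_0|$.

Consider first the values of $U$ for which $\Delta:=|U-z_0|$ satisfies $\Delta\wedge\lambda\ge128/q$. Every $z\in I(z_0,\Delta/2)$ has $|U-z|\ge\Delta/2$ and $U^2+z_0^2\lesssim U^2+z^2$. By Lemma 3.2, these values contribute $\mathcal O(D_1)$. The other values contribute $\mathcal O(q^2(M_2+z_0^2))$. This is $\mathcal O(1+M_2)$, because the mass near $z_0$ forces $qz_0^2\lesssim1+M_2$. ∎

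**Lemma 4.4.** *There are absolute constants $K$ and $C_1$ such that, for all sufficiently small $\varepsilon$ and in every regular state,*
$$\bar{\mathbf E}\,M_4'\le M_4+\theta(C_1-M_2).$$

*Proof.* Since $\langle U\rangle=0$, every real $v$ satisfies $\|U-v\|_3\ge|v|$, and hence also $\|U\|_3\le2\|U-v\|_3$. Combining this with $|U^3-V^3|\ge|U-V|^3/4$ gives
$$D_0\gtrsim\big\langle(|U|^3+|V|^3)\,h(V)\big\rangle.\tag{4.3}$$
By (3.1), it follows that $D_0\gtrsim M_3/M$. Since $MM_2\le1+2M_3$, we get
$$M_2\lesssim1+D_0.\tag{4.4}$$

Next, $|f_0(x)|\le h(x)+\langle h(V)\rangle\lesssim1$, so $\mathcal N(f_0)\lesssim1+\langle(U^2+V^2)h(V)\rangle$. Using $t^2\le\delta|t|^3+\delta^{-2}$ and (4.3), we obtain $\mathcal N(f_0)\lesssim\delta D_0+\delta^{-2}$ for every $\delta\in(0,1]$. With $\delta=K^{-4}$, Lemma 4.3 now gives
$$\mathcal N(f)\lesssim K^4\mathcal N(f_0)+\varepsilon^2\mathcal N(f_1)\lesssim D_0+K^{12}+\varepsilon^2D_1+M_2 .$$
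By Lemma 4.2 and (4.4), the bracket in (4.1) is at most
$$-(4K-C)D_0-(\varepsilon-C\varepsilon^2)D_1+C_K-M_2 .$$
We fix $K\ge\max(1,C/4)$ and take $\varepsilon\le1/C$. ∎

From now on $K$ is an absolute constant. We also take $\varepsilon$ small enough that $\varepsilon A(u_i)\le1/2$ in regular states. Lemma 3.3 then has two consequences for every regular state. First,
$$|\bar u_i|\le|u_i|+C\theta(1+\varepsilon M).\tag{4.5}$$
Second, there is an absolute constant $c_0\in(0,1)$ such that, if $\varepsilon M^2\le c_0$ and $|u_i|\ge CM^2$, then $\bar u_i$ has the same sign as $u_i$ and
$$|\bar u_i|\le\big(1-\varepsilon\theta A(u_i)\big)|u_i|-\frac\theta{64M}.\tag{4.6}$$

*Proof of Theorem 4.1.* Let $M_*$ be a large absolute constant, and set
$$\kappa:=\frac1{64M_*},\qquad\alpha_0:=\frac\kappa{16},\qquad B:=\frac{4(C_1+1)}{\alpha\kappa}.$$
Choose $\varepsilon_0\le c_0/M_*^2$ small enough for all the requirements above.

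By (2.3), $\bar{\mathbf E}\cosh(\alpha u_i')\le e^{2\theta\alpha^2}\cosh(\alpha\bar u_i)$. So (4.5) gives $\log(\bar{\mathbf E}\,\Gamma'/\Gamma)\le C\alpha\theta(1+\varepsilon M)$. Together with Lemma 4.4,
$$\bar F-F\le\theta\big(C_1-M_2+CM_*(1+\varepsilon M)\big),\tag{4.7}$$
where $C$ does not depend on $M_*$ or $\alpha$.

**Case A: $M\ge M_*$.** Here $M_*(1+\varepsilon M)\le2M\le2(1+\sqrt{M_2})$ and $M_2\ge(M_*-1)^2$. For large $M_*$, the right side of (4.7) is therefore at most $-\theta(1+M_2)/2$.

**Case B: $M<M_*$.** The right side of (4.7) is bounded by a constant, which gives the first claim. Since $\tanh\ge1/2$ on $[1,\infty)$, (4.6) shows that every bin with $|u_i|\ge\max(CM_*^2,2/\alpha)$ satisfies
$$\cosh(\alpha\bar u_i)\le e^{-\alpha\theta\kappa/2}\cosh(\alpha u_i).$$
By (4.5), the other bins satisfy the same inequality up to an additive term $C_\alpha\theta$. Hence
$$\bar{\mathbf E}\,\Gamma'\le e^{\alpha\theta\kappa/8}\big(e^{-\alpha\theta\kappa/2}\,\Gamma+C_\alpha\theta\big).$$
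This is at most $e^{-\alpha\theta\kappa/4}\,\Gamma$ once $\Gamma$ exceeds some constant $\Gamma_*(\alpha)$. In that event, Lemma 4.4 and the choice of $B$ give $\bar F-F\le-\theta(1+M_2)$. If instead $\Gamma\le\Gamma_*$, then $F\le24\Gamma_*/\alpha^4+B\log\Gamma_*$, and we choose $F_*$ to be at least this value. ∎

## 5 The Upper Bound for Batch Sizes $n\le b\le n^3/\log^4n$

Let $F,\Gamma,B,F_*$ be as in Theorem 4.1 with $\alpha=\alpha_0$. Let $\mathcal G$ be the set of regular states with $F\le F_*$. It contains the state $u=0$. The proof of Theorem 1.1 has three steps.

**Step 1:** The process has visited $\mathcal G$ during the last $\operatorname{poly}(n)$ batches.

**Step 2:** After such a visit, $M$ stays bounded for $\operatorname{poly}(n)$ batches.

**Step 3:** While $M$ is bounded, the attraction confines all bins to $|u_i|\lesssim\lambda$.

### 5.1 Step 1: Returning to $\mathcal G$

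We use a polynomial drift argument of the kind developed in [JR02].

**Lemma 5.1.** *Let $k_0\ge0$. Suppose that the bins start empty, or that $k_0\ge n^9(1+\operatorname{Disc}(0))^2$. With probability $1-\mathcal O(n^{-4})$, some state with index in $[k_0-n^{12},k_0]$ lies in $\mathcal G$.*

*Proof.* In every state, $|f(u_i)|\le s/2\le n$. For small $\varepsilon_0$, Lemma 4.2 also gives $\langle U^3f(U)\rangle\le0$. By (4.1) and (2.3), we conclude that $\bar F-F\le Cn^4(1+M_2)$ even in irregular states. Define
$$\widehat F:=F+n^5(1+M_2)\cdot\mathbf 1\{\text{the state is irregular}\}.$$
Since $|u_i'-u_i|\le n^3$ always holds, Lemma 3.1 shows that the second summand has expectation $n^{-\omega(1)}(1+M_2)$ after one batch. With Theorem 4.1, we obtain
$$\mathbf E\,\widehat F'\le C\quad\text{in }\mathcal G,\qquad\mathbf E\,\widehat F'\le\widehat F-\frac\theta4(1+M_2)\quad\text{outside }\mathcal G .$$

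As $M_4\le nM_2^2$ and $\log\Gamma\le\sqrt{nM_2}$, we have $\widehat F\le n^6(1+M_2)^2$. Outside $\mathcal G$, this gives
$$\mathbf E\,\widehat F'\le\widehat F-2n^{-4}\widehat F^{1/2},\qquad\text{and so}\qquad(\mathbf E\,\widehat F')^{1/2}\le\widehat F^{1/2}-n^{-4}.$$
Let $\widehat F_j$ be the value in state $j$, and let $\tau$ be the index of the first state in $\mathcal G$. By Minkowski's inequality, $(\widehat F_j^{1/2}+jn^{-4})^2$ is a supermartingale up to time $\tau$. Therefore, for any initial distribution,
$$\Pr[\tau>j]\le n^8\,\mathbf E[\widehat F_0]/j^2.\tag{5.1}$$

If the bins start empty, then $\tau=0$. In the other case, $\widehat F_0\le n^6(1+\operatorname{Disc}(0))^4$, so $\Pr[\tau>k_0]\le n^{-4}$. Finally, apply (5.1) from the state that follows a visit to $\mathcal G$. The probability that the last visit up to time $k_0$ occurs at time $k_0-j-1$ is then at most $Cn^8/j^2$. Summing over $j\ge n^{12}$ proves the lemma. ∎

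### 5.2 Step 2: $M$ Stays Bounded

Here we combine an exponential moment argument, as in [H82], with the use of two smoothing parameters, as in [LS22a, Section 5].

**Lemma 5.2.** *There are absolute constants $C_2,C_3$ such that the following holds for all $\varepsilon\le\varepsilon_0$. Start in a state of $\mathcal G$. With probability at least $1-n^{-20}$, each of the states $0,\dots,n^{13}$ is regular and satisfies*
$$\max_i|u_i|\le C_2\log n\qquad\text{and}\qquad M\le C_3 .$$

*Proof.* Call a state *tame* if it is regular and $F\le\log^2n$. In a tame state, $\max_i|u_i|\lesssim\log^2n$ and $M\le1+F^{1/4}\lesssim\lambda$.

Consider a batch that starts in a tame state. By (2.3) with $\zeta=\pm\lambda$, w.o.p. $|\xi_i|\le\log n$ for all $i$. By (4.5), this bound on $\xi_i$ implies $|u_i'|\le|u_i|+2\log n$. In the Poisson model, we apply Lemma A.3 to the independent variables $(u_i')^4\,\mathbf 1\{|\xi_i|\le\log n\}$. It shows that w.o.p.
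$$M_4'\le\bar{\mathbf E}\,M_4'+\theta/4.\tag{5.2}$$
Call the batch *typical* if (5.2) holds and the next state is regular. From a tame state, the batch is typical w.o.p., and by Theorem 4.1,
$$\mathbf E\big[e^{F'/B}\,\mathbf 1\{\text{typical}\}\big]\le e^{(\bar F+\theta/4)/B}\le e^{F/B}+C .$$

Let $Z_j$ be the value of $e^{F/B}$ in state $j$ if all earlier states were tame and the first $j$ batches were typical. Otherwise let $Z_j:=0$. Then $\mathbf E\,Z_j\le C(j+1)$. By Markov's inequality and a union bound, $Z_j\le n^{50}$ for all $j\le n^{13}$ with probability $1-\mathcal O(n^{-24})$.

We also exclude the event that one of these batches starts in a tame state and is not typical. By induction on $j$, all states up to $n^{13}$ are then tame and have $\Gamma\le n^{50}$. This gives the first bound, with $C_2:=52/\alpha_0$.

For the second bound, apply Theorem 4.1 with $\tilde\alpha:=1/(10(C_2+2))\le\alpha_0$, and mark the resulting quantities with a tilde. Consider a tame state with $\max_i|u_i|\le C_2\log n$. The variables $\cosh(\tilde\alpha u_i')\,\mathbf 1\{|\xi_i|\le\log n\}$ are then at most $n^{1/10}$. By Lemma A.3, w.o.p.
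$$\tilde\Gamma'\le\bar{\mathbf E}\,\tilde\Gamma'+n^{-1/3}.$$
Together with (5.2), this gives $\tilde F'\le\bar{\mathbf E}\,M_4'+\tilde B\log\bar{\mathbf E}\,\tilde\Gamma'+\theta/2$. By Theorem 4.1, w.o.p.
$$\tilde F'\le\max\{\tilde F,\ 2\tilde F_*+1\}.$$
Since $\tilde\Gamma\le\Gamma$, the initial value of $\tilde F$ is bounded by an absolute constant. A union bound shows that $\tilde F$, and hence $M$, remains bounded in all the states considered. ∎

### 5.3 Step 3: Completing the Proof of Theorem 1.1

The constant $C_3$ does not depend on $\varepsilon$, so we may now fix
$$\varepsilon:=\min\{\varepsilon_0,\ c_0/C_3^2\}.$$
Call a state *good* if it is regular and satisfies the two bounds in Lemma 5.2.

In a good state, some interval $I(z_0,1/2)$ with $|z_0|\lesssim1$ has mass at least $1/(8C_3)$. Lemma 3.2 then gives $A(x)\gtrsim\lambda^2/x^2$ for all $|x|\ge\lambda$. By (4.6), there is a constant $c_1\in(0,1]$ such that for every bin with $|u_i|\ge\lambda$, the value $\bar u_i$ has the sign of $u_i$ and
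$$|\bar u_i|\le|u_i|-c_1\theta\,\frac{\lambda^2}{|u_i|}.\tag{5.3}$$
We exploit this with a polynomial potential of logarithmic degree,
$$\Lambda:=\sum_{i=1}^n(|u_i|/\lambda)^\gamma,\qquad\gamma:=c_1\lambda^2/4 .$$

**Lemma 5.3.** *In a good state, $\mathbf E\,\Lambda'\le(1-c\theta)\Lambda+2ne^{3\gamma}$.*

*Proof.* By convexity, it suffices to bound $\bar{\mathbf E}\,\Lambda'$. Consider a bin with $u_i\ge\lambda$; the case $u_i\le-\lambda$ is symmetric. Put $\zeta:=\gamma/u_i$. Since $\lambda\le u_i\le C_2\log n$, we have $c\le\zeta\le s$ and $2\zeta^2\le\gamma/2$. In this notation, (5.3) reads $0\le\bar u_i\le u_i-4\theta\zeta$.

Using $|t|^\gamma\le e^{\gamma(t-1)}+e^{\gamma(-t-1)}$ and (2.3),
$$\bar{\mathbf E}\,|u_i'/u_i|^\gamma\le e^{2\theta\zeta^2}\big(e^{-4\theta\zeta^2}+e^{-\gamma}\big)\le e^{-2\theta\zeta^2}+e^{-\gamma/2}\le1-c\theta .$$
The last step uses $e^{-\gamma/2}=n^{-\Omega(1)}=o(\theta)$.

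For a bin with $|u_i|<\lambda$, (4.5) gives $|\bar u_i|\le2\lambda$. Hence $\bar{\mathbf E}\,(|u_i'|/\lambda)^\gamma\le\bar{\mathbf E}\,e^{\gamma|u_i'|/\lambda}\le2e^{3\gamma}$. ∎

*Proof of Theorem 1.1.* Let $k:=\lfloor m/b\rfloor$ and $k_0:=\max(0,k-n)$. Let $\mathcal E$ be the event that the states $k_0,\dots,k$ are all good. We apply Lemma 5.1, and then Lemma 5.2 from each of the at most $n^{12}+1$ possible times of a visit to $\mathcal G$. This gives $\Pr[\mathcal E]\ge1-\mathcal O(n^{-4})$.

Now iterate Lemma 5.3 from state $k_0$, setting the potential to zero as soon as a state is not good. If $k_0=0$, then the bins start empty and the initial value is zero. Otherwise the initial value is at most $n(C_2\log n)^\gamma$, and its contribution after $n$ batches is at most $e^{-c\theta n}\,n(C_2\log n)^\gamma\le1$. In both cases,
$$\mathbf E[\Lambda_k\mathbf 1_{\mathcal E}]\le1+\frac{2ne^{3\gamma}}{c\theta}\le n^2e^{3\gamma}.$$
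By Markov's inequality, with probability $1-\mathcal O(n^{-3})$ state $k$ is good and
$$\max_i|u_i|\le\lambda\,(n^5e^{3\gamma})^{1/\gamma}\lesssim\lambda .$$

It remains to add the $m-kb$ balls of the incomplete batch. The expected rescaled load of bin $i$ at time $m$ lies between $u_i$ and $\bar u_i$, so by (4.5) it is $\mathcal O(\lambda)$ in absolute value. The exponential bound in (2.3) also holds for a partial batch. With $\zeta=\pm\lambda$, it shows that all deviations from these expectations are $\mathcal O(\lambda)$ with probability at least $1-n^{-3}$. Altogether, with probability at least $1-n^{-2}$,
$$\operatorname{Disc}(m)\lesssim s\lambda\lesssim\sqrt{T\log n}+\log n .\qquad∎$$

**Remark 5.4.** Theorem 1.1 also holds if the batch sizes form an arbitrary sequence in $[b/2,b]$. We define $s$ from $b$ and let $\theta$ vary with the batch. All estimates concern one batch at a time, and the only change is a factor of two in the lower bounds on $\theta$ and on the means $bp_i$.

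## 6 Lower Bound for Two Samples

Suppose that an oblivious two-sample process picks its first sample with probability $\phi(x_{i_1}-x_{i_2})$. Define the odd function $g:\mathbb Z\to[-1,1]$ by $g(j):=\phi(-j)-\phi(j)$. A bin with normalized load $y$ receives each ball with probability $(1+v(y))/n$, where
$$v(y):=-\frac1n\sum_{i=1}^ng(y-y_i).$$

The weakness of two samples is that $v$ is linear in the load distribution. We use this through a dichotomy. If a smoothed version of $g$ is large somewhere, the process overreacts at the larger batch size. Otherwise, at the smaller batch size there is always a nearby load value at which the downward pull is weak. A few bins can then climb by landing on such a value in every batch.

*Proof of Theorem 1.2.* For a small absolute constant $c\le1/20$, let
$$G:=c\sqrt T\log^{2/3}n,\qquad L:=\tfrac12W\sqrt{\log n}.$$
We will use the relations
$$\frac WT\le2\log^{-1/6}n,\qquad\frac GL\le2c\log^{-1/6}n,\qquad\frac{WG}T\le2c\log n,\qquad\frac GW=\Theta(\log^{1/3}n).\tag{6.1}$$
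Let $P\sim\operatorname{Pois}(W^2)-W^2$, and define $\bar g(j):=\mathbf E\,g(j+P)$. Both batch sizes are multiples of $n$, so all states are integer vectors. As before, we study single batches in the Poisson model and transfer the conclusions by Lemma A.1.

**Case A: $\bar g(j)>W/T$ for some integer $|j|\le L$.** Take $b=nW^2$. Since $g(0)=0$, the first batch is allocated uniformly. In the Poisson model, the resulting normalized loads are independent copies of $P$.

By Lemma A.2, each of them equals $-j$ with probability at least $n^{-1/4}/(4W)$, so w.o.p. some bin has this load. By Lemma A.3 and since $g$ is odd, w.o.p. $v(-j)\ge\bar g(j)-n^{-1/3}$. The expected normalized load of this bin after the second batch is then at least
$$W^3/T-L-1\ge(1-o(1))\,W\log^{2/3}n .$$
The bin receives at most $2W^2$ balls in expectation. By Lemma A.3, w.o.p. $\operatorname{Gap}(2b)\ge\frac12W\log^{2/3}n$. As $W=\sqrt{b/n}$, this settles the case.

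**Case B: $\bar g(j)\le W/T$ for all integers $|j|\le L$.** Take $b=nT$. Call a state *unbalanced* if $\operatorname{Disc}\ge G$. For $T=\lceil\log n\rceil$, we require $\operatorname{Gap}\ge G$ instead.

For a large absolute constant $C_4$, call state $k$ *climbing* if there is a set $S_k$ of bins with a common normalized load $y$ such that
$$v(y)\ge-\tfrac12,\qquad z_k:=y+Tv(y)\ge kW,\qquad|S_k|\ge n\exp(-C_4Wz_k/T).$$
Here $z_k$ is the expected normalized load of these bins after the next batch. State $0$ is climbing, with $S_0=[n]$ and $z_0=0$.

If state $k$ is climbing and $z_k\ge2G$, then by Lemma A.3 a fixed bin of $S_k$ w.o.p. has normalized load at least $G$ in the next state. Since $2G/W+2\le\log n$, it remains to prove the following.

*Claim: If state $k$ is climbing and $z_k<2G$, then w.o.p. state $k+1$ is unbalanced or climbing.*

Let $Y$ be the normalized load of a uniformly random bin after the next batch, in the Poisson model.

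**Case B.1: $\Pr[|Y|>L/2]>W/T$.** By Lemma A.3, w.o.p. more than a fraction $W/(2T)$ of the bins have $|y_i|>L/2>G$ in the next state. So $\operatorname{Disc}\ge G$.

Now let $T=\lceil\log n\rceil$, and suppose that $\operatorname{Gap}<G$. Then all these bins have $y_i<-L/2$. The normalized loads sum to zero, so the fraction of such bins is at most $2G/L\le4c\log^{-1/6}n<W/(2T)$. This is a contradiction, so the state is unbalanced.

**Case B.2: $\Pr[|Y|>L/2]\le W/T$.** Let $\bar v(x):=-\mathbf E\,g(x-Y)$ and $x_0:=\lceil z_k\rceil+6W$. Then $0\le x_0\le L/2$. By the assumptions of Cases B and B.2,
$$\mathbf E\,\bar v(x_0+P)=-\mathbf E\,\bar g(x_0-Y)\ge-2W/T .$$
Since $P$ has mean zero and variance $W^2$,
$$\mathbf E\big[\,T\bar v(x_0+P)+P-P^2/W\,\big]\ge-3W .$$
The expression in brackets never exceeds $2T$. A Chernoff bound gives $\Pr[|P|>W\log^{1/10}n]\le2e^{-\Omega(\log^{1/5}n)}=o(1/T)$. Hence there is an integer $j$ with
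$$|j|\le W\log^{1/10}n\qquad\text{and}\qquad T\bar v(x_0+j)+j-j^2/W\ge-4W.\tag{6.2}$$

Let $x:=x_0+j$, and let $S_{k+1}$ consist of the bins of $S_k$ whose normalized load in the next state is exactly $x$. By Lemma A.3, w.o.p. that state satisfies $|v(x)-\bar v(x)|\le n^{-1/3}$. By (6.1), $W+|j|=o(T)$. So (6.2) gives $v(x)\ge-1/2$ and
$$z_{k+1}=x+Tv(x)\ge z_k+W+j^2/W.\tag{6.3}$$

Finally, we count $S_{k+1}$. In the Poisson model, a bin of $S_k$ receives a number of balls with mean $t\in[T/2,2T]$. It lands on $x$ exactly if this number equals $t+x-z_k$, and we have $|x-z_k|\le7W+|j|=o(T)$. By Lemma A.2, this has probability at least
$$\frac{\exp\big(-2(7W+|j|)^2/T\big)}{e\sqrt{3T}}\ \ge\ 2\exp\Big(-C_4\frac WT\Big(W+\frac{j^2}W\Big)\Big).$$
Here we used $W^2/T\ge\log^{2/3}n$ to absorb the denominator, and $C_4$ does not depend on $c$.

By (6.1) and (6.2), $z_k+W+j^2/W\le3G$. For $c\le1/(12C_4)$, it follows that
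$$\bar{\mathbf E}\,|S_{k+1}|\ge2n\exp\Big(-C_4\frac WT\Big(z_k+W+\frac{j^2}W\Big)\Big)\ge2n^{1-6C_4c}\ge\sqrt n .$$
By Lemma A.3, w.o.p. $|S_{k+1}|$ is at least half of its mean. Together with (6.3), this shows that state $k+1$ is climbing. This proves the claim and the theorem. ∎

## 7 Conclusions

For unit-weight balls and $n\log n\le b\le n^3/\log^4n$, one memoryless rule attains the optimal order of the gap without knowing $b$. Among oblivious processes, three samples are both necessary and sufficient for this.

Several questions remain. Theorem 1.2 shows that two samples lose a factor of $\Omega(\log^{1/6}n)$, and we do not know the exact loss. That theorem also does not cover rules that use absolute loads or bin identities.

Our upper limit on $b$ comes from Lemma 3.1, which needs enough bins in each window of near-ties. It would be interesting to remove this limit, and to treat weighted balls and asynchronous updates. Finally, Calibrate was designed for an asymptotic proof, and a simpler rule with practical constants would be valuable.

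## A Tools

**Lemma A.1 (Poisson comparison).** *Let $(N_i)$ be multinomial with $b$ trials and probability vector $p$, and let $\bar N_i\sim\operatorname{Pois}(bp_i)$ be independent. Every event has probability at most $e\sqrt b$ times as large for $(N_i)$ as for $(\bar N_i)$. Moreover, $\mathbf E\,\psi(N_i)\le\mathbf E\,\psi(\bar N_i)$ for every convex $\psi$.*

*Proof.* The vector $(N_i)$ has the law of $(\bar N_i)$ conditioned on $\sum_i\bar N_i=b$, and this event has probability at least $1/(e\sqrt b)$.

On the non-negative integers, a convex function lies above the line through its values at $0$ and $1$. So replacing a Bernoulli variable by a Poisson variable with the same mean cannot decrease the expectation. We apply this to the $b$ summands of $N_i$, one at a time. ∎

**Lemma A.2.** *For $t\ge1$, let $\pi_t(j):=\Pr[\operatorname{Pois}(t)=j]$. For all integers $j$,*
$$\pi_t(j)+t\,\big|\pi_t(j)-2\pi_t(j-1)+\pi_t(j-2)\big|\lesssim\frac1{\sqrt t}\Big(1+\frac{|j-t|}{\sqrt t}\Big)^{-2}.$$
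*For $j\ge1$, we also have $\pi_t(j)\ge e^{-(j-t)^2/t}/(e\sqrt j)$.*

*Proof.* For $j\ge0$, Stirling's formula gives
$$\pi_t(j)\le\max(j,1)^{-1/2}\exp\Big(-\frac{(j-t)^2}{2\max(j,t)}\Big)\lesssim t^{-1/2}e^{-c|j-t|/\sqrt t}.$$
The second difference equals $\pi_t(j)\,((j-t)^2-j)/t^2$, which proves the first claim. The second follows from $j!\le e\sqrt j\,(j/e)^j$ and $j\log(j/t)-j+t\le(j-t)^2/t$. ∎

The last lemma collects standard forms of the Hoeffding and Chernoff bounds (see [MU17, Chapter 4]).

**Lemma A.3.** *Let $X$ be a sum of at most $n$ independent random variables.*

1. *If each summand has absolute value at most $n^{1/10}$, then w.o.p. $|X-\mathbf E X|/n\le n^{-1/3}$.*
2. *If each summand takes values in $\{0,1\}$, then for all $t>0$,*
$$\Pr[X\ge2\,\mathbf EX+t]\le e^{-t},\qquad\Pr[X\le\mathbf EX-t]\le e^{-t^2/(2\,\mathbf EX)}.$$
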